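# The Growth of Intermediate Solutions in Augmenting Path Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a unit-capacity directed network has a maximum flow that uses only $\mu$ edges. An algorithm that augments along shortest paths need not stay near this flow. Gabow's analysis of cost scaling for submodular flow allows for such growth. Applied to Dinic's algorithm it bounds the number of phases by $O(\mu^{2/3})$ and the size of the flow by $O(\mu^2)$. We ask whether the growth really occurs, and show that both exponents are exact, no matter how ties are broken. In particular, for every $\epsilon>0$ there are $n$-vertex bipartite graphs on which the Hopcroft-Karp algorithm, started $O(n^{3/4+\epsilon})$ edges away from a perfect matching, still uses $\Omega(\sqrt n)$ phases. On other graphs, started $O(n^{1/2+\epsilon})$ edges away, it changes at least $3n/8$ edges. We also show how to avoid the growth. When Gabow's potential compression applies, with witness graphs of size $\mu$, biasing the profits improves his bound on searches per scale from $O(\mu^{2/3})$ to $O(\sqrt\mu)$.

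## 1. Introduction

Many algorithms for flow and matching work in phases, each phase using up the shortest augmenting paths of one length [D, HK]. The number of phases is usually bounded by a square root. For unit-capacity networks with $m$ edges it is $O(\sqrt m)$ [ET], and for bipartite matching on $n$ vertices it is $O(\sqrt n)$ [HK].

Suppose an optimum solution differs from the starting solution in only $\mu$ edges. One might expect $O(\sqrt\mu)$ phases. The usual proof fails, because the intermediate solutions may drift away from both the start and the optimum. Gabow met this difficulty in his cost-scaling algorithm for 0-1 submodular flow [Ga93]. He bounds the drift by a recurrence and obtains $O(\mu^{2/3})$ searches per scale. His argument also applies to ordinary shortest augmenting paths. There it gives $O(\mu^{2/3})$ phases, and a flow with $O(\mu\min\{\mu,\sqrt n\})$ edges.

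This paper asks whether the drift is real or an artifact of the recurrence. The obvious bad example, a set of disjoint paths of distinct lengths, gives $\Omega(\sqrt\mu)$ phases and no drift. We know of no better lower bound in the literature.

We show that the drift is real. For every $\epsilon>0$ we construct unit-capacity directed networks on which every shortest augmenting path algorithm uses $\Omega(\mu^{2/3-\epsilon})$ phases. We construct others on which every such algorithm returns a flow of $\Omega(\mu^{2-\epsilon})$ edges, which is $\Omega(n^{1/2-\epsilon})$ times the minimum. The networks are simple and have at most $2n$ edges. The algorithm has no choice on them except the order of the paths within a phase.

The networks are residual graphs of bipartite matchings, so we obtain two exact thresholds for the Hopcroft-Karp algorithm. Let it start $\mu$ edges away from a maximum matching. If $\mu=o(n^{3/4})$ it uses $o(\sqrt n)$ phases, but $\mu=O(n^{3/4+\epsilon})$ permits $\Omega(\sqrt n)$ phases, the worst case for an empty start. If $\mu=o(n^{1/2})$ it changes $o(n)$ edges, but $\mu=O(n^{1/2+\epsilon})$ permits $3n/8$ changes.

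A small change in the rule for choosing paths removes the drift. We replace one step of Gabow's algorithm with compression. A scale then uses $O(\sqrt\mu)$ searches, its augmenting paths have total length $O(\mu\log\mu)$, and its flow stays within $O(\mu)$ edges of the start. Here $\mu$ bounds the size of a witness graph, as in [Ga93]. The same step solves our bad networks in $O(\sqrt\mu)$ searches.

Two limits of these results should be noted. Our networks have small optimum flows but not small witness graphs. Thus the lower bound applies to Gabow's search procedure, but we do not prove it for his complete algorithm on dijoin or orientation problems. Also our subject is the behavior of augmenting path methods. Maximum flow itself can be found in almost-linear time by other means [CKL].

Several lines of work are related. Classical bad examples for shortest augmenting paths are measured by the size of the graph [Z, ET]. Hegerfeld and Kratsch bound the number of matching phases by structural parameters of the graph [HeK]. Work on warm starts shows that augmenting paths repair a flow at distance $\eta$ from an optimum in time $O(m\eta)$ [DMVW, PZ]. Bernstein, Holm and Rotenberg bound total augmenting path length in online matching, as a function of $n$ [BHR]. The simplest case of our basic operation joins two paths into one that is three times as long. This resembles the example of Reingold and Tarjan for greedy matching [RT].

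Section 2 gives the upper bounds. Section 3 presents the basic operation, called folding. Section 4 combines folds into a stage that can be repeated indefinitely. Section 5 deduces the lower bounds. Section 6 gives the biased search.

We end this section with terminology. A *network* is a simple digraph with unit capacities, a source $s$ that no edge enters, and a sink $t$ that no edge leaves. It has $n$ vertices. Flows are 0-1 valued. The *size* of a flow is the number of edges it uses, and $\mu$ is the least size of a maximum flow. We assume $\mu>0$. The *residual graph* of a flow is obtained by reversing the edges it uses and then discarding edges that enter $s$ or leave $t$.

An *execution* starts with the zero flow and repeatedly augments along a shortest $st$-path of the residual graph, until there is none. The path lengths never decrease [EK]. A *phase* consists of all augmentations of one length. $\sigma$ denotes the number of phases and $\lambda$ the total length of all augmenting paths. Every flow in an execution has size at most $\lambda$.

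## 2. Upper bounds

This section restates for networks the argument of [Ga93, Section 3]. The idea is Gabow's. We include a short proof because these are the bounds to be matched.

**Theorem 2.1.** In any execution every augmenting path has length at most $\mu^2$, $\lambda\le 2\mu\min\{\mu,\sqrt n\}$, and $\sigma\le 2\mu^{2/3}+1$.

**Proof.** Let $r_k$ be the number of augmenting paths longer than $k$. Let $\lambda_k$ be the total length of the others, and $f_k$ the flow they produce. The difference between $f_k$ and a maximum flow of size $\mu$ has at most $\mu+\lambda_k$ edges. It contains $r_k$ edge-disjoint residual $st$-paths, each longer than $k$. Hence $(k+1)r_k\le\mu+\lambda_k$.

Put $B_k=\mu+\sum_{i=0}^{k-1}r_i=\mu+\lambda_k+kr_k$. Then $(2k+1)r_k\le B_k$, so
$$B_{k+1}=B_k+r_k\le \frac{2k+2}{2k+1}B_k .$$
Since $B_1\le2\mu$ and $4k(k+1)\le(2k+1)^2$, induction gives $B_k\le2\mu\sqrt k$ for $k\ge1$. Thus $r_k<\mu/\sqrt k$.

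For $k=\min\{\mu^2,n\}$ we get $r_k=0$ and $\lambda\le B_k$. This proves the first two bounds. The third follows from $\sigma\le k+r_k$ with $k=\lceil\mu^{2/3}\rceil$. ∎

To match the inequality $r_k<\mu/\sqrt k$, the path length must nearly quadruple each time the number of remaining paths is halved.

## 3. Folding

This section gives an operation that turns $k+1$ residual paths into $k$ paths, each about $1+2/k$ times as long. For large $k$ this is the desired rate. Section 3.1 defines the objects we operate on, Section 3.2 defines the operation, and Section 3.3 describes its effect on distance labels.

### 3.1. Systems

A *schedule* for a network is a sequence $\mathcal P_1,\mathcal P_2,\ldots$ of nonempty sets of paths. The members of $\mathcal P_j$ are internally disjoint $st$-paths in the residual graph $H_j$ that results from augmenting along $\mathcal P_1,\ldots,\mathcal P_{j-1}$.

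A *certificate* for $\mathcal P_j$ is a real function $\phi$ on the vertices with two properties. First, every edge $uv$ of $H_j$ has $\phi(v)-\phi(u)\le1$. Call the edge *tight* if equality holds. Second, the $st$-paths of tight edges are exactly the members of $\mathcal P_j$. A schedule is *certified* if each $\mathcal P_j$ is given a certificate.

**Lemma 3.1.** Given a certified schedule, every execution augments along the paths of $\mathcal P_1$ in some order, then those of $\mathcal P_2$, and so on.

**Proof.** An $st$-path of $H_j$ has length at least $\phi(t)-\phi(s)$, with equality iff all its edges are tight. Augmenting along a member of $\mathcal P_j$ leaves the other members intact. It creates only edges on which $\phi$ decreases. So until $\mathcal P_j$ is used up, its remaining members are exactly the shortest paths. ∎

We enlarge a network by attaching *segments*. A segment of length $\ell\ge2$ from $u$ to $v$ is a directed path of $\ell$ edges whose interior vertices are new. Every certificate is extended to these vertices by linear interpolation. The segment is *safe* if $|\phi(u)-\phi(v)|<\ell$ for every certificate $\phi$. In that case $\phi$ increases by less than 1 on each new edge, so the schedule remains certified.

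Let $L$ be a positive even integer. A *system of length $L$* is a network $G$ with a certified schedule and a set of *chains*. The chains are $st$-paths of $L+1$ edges in the residual graph $H$ left by the entire schedule. Each vertex other than $s,t$ lies on exactly one chain. Its *position* $\pi(v)$ is its distance from $s$ along that chain, and $\pi(s)=0$, $\pi(t)=L+1$. An edge $uv$ of $H$ that is on no chain is a *back edge*, and its *drop* is $\pi(u)-\pi(v)$. We require:

(S1) Every back edge has positive drop.

(S2) Every edge of $G$ joins positions of opposite parity. In $G$, a vertex other than $s,t$ has exactly one entering edge if its position is odd, and exactly one leaving edge if its position is even.

By (S1) no back edge is incident to $s$ or $t$. Condition (S2) is needed only for the application to matching.

### 3.2. The fold

The operation $\mathit{Fold}(k,a,b)$ is defined for an integer $k\ge1$ and even integers $a,b$ with $4\le b\le a-4$. It applies to a system of length $L\ge ka^2$ whose chains are partitioned into *groups* of $k+1$. The chains of a group are assigned the *roles* $0,\ldots,k$. Define
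$$h=\Big\lfloor \frac{L}{ka}\Big\rfloor,\qquad \tau=\frac{L}{kh},\qquad D=a+b,\qquad \rho=1+\frac{D}{k\tau},$$
$$z_i=2\lfloor i\tau/2\rfloor\qquad(0\le i\le kh).$$
Since $h\ge a$ we have $a\le\tau<a+1$. Also $z_0=0$, $z_{kh}=L$, and $z_{i+1}-z_i\in\{a,a+2\}$. For $0\le i<kh$ put
$$\gamma_i=z_{i+1}-z_i-1\in\{a-1,a+1\},\qquad \ell_i=D-\gamma_i\in\{b+1,b-1\}.$$
Note that $\ell_i<\gamma_i$.

Do the following in each group. For $0\le i\le kh$, let *switch $i$* be the edge from position $z_i$ to position $z_i+1$ on the chain with role $i\bmod(k+1)$. For $0\le i<kh$ attach *segment $i$*, of length $\ell_i$, from the head of switch $i$ to the tail of switch $i+1$. The switches and segments form an $st$-path.

These paths, one for each group, are appended to the schedule as one set. To define its certificate let $\psi$ be the continuous function with $\psi(0)=0$ that has slope 1 on each interval $[z_i,z_i+1]$ and slope $\ell_i/\gamma_i$ on each interval $[z_i+1,z_{i+1}]$. The *new certificate* equals $\psi(\pi(v))$ on the old vertices, and is interpolated linearly on the segments.

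It remains to define the new chains. Deleting the switches cuts the chains of a group into *pieces*, numbered $-k\le i<kh$. For $i\ge0$ piece $i$ begins at the head of switch $i$. For $i<0$ it begins at $s$, on the chain with role $i+k+1$. Piece $i$ ends at the tail of switch $i+k+1$, or at $t$ if there is no such switch. For $0\le c<k$, *new chain $c$* of the group is

piece $c-k$, segment $c$ reversed, piece $c$, segment $c+k$ reversed, $\ldots$, piece $c+k(h-1)$.

This is a path in the new residual graph. Every piece and every segment is used exactly once. Primes denote quantities after the fold. The *shift* of an old vertex $v$ is $\pi'(v)-\pi(v)$.

**Lemma 3.2.** (a) The shift of an old vertex other than $s,t$ depends only on its position and the role of its chain. It is constant on a piece. From one piece to the next on an old chain it increases by at least $D$, and by $2D$ if $k=1$.

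(b) Every old vertex has $|\pi'(v)-\rho\pi(v)|\le2D$.

(c) Suppose all the segments are safe and all back edges have positive drop after the fold. Then the result is a system of length $\rho L$.

**Proof.** Traversing segment $i$ in reverse takes $\ell_i$ steps and decreases the old position by $\gamma_i$. So it increases the shift by $D$, and piece $i$ has shift $D(\lfloor i/k\rfloor+1)$. The next piece on the same old chain is $i+k+1$. This proves (a). It also shows $L'=L+hD=\rho L$.

For (b), a vertex $v\ne s,t$ of piece $i$ has $(i-1)\tau\le\pi(v)\le(i+k+1)\tau$. Therefore $(\rho-1)\pi(v)=D\pi(v)/(k\tau)$ lies between $D(i/k-1)$ and $D(i/k+2)$. The shift lies between $Di/k$ and $D(i/k+1)$. The two differ by at most $2D$. For $s$ the error is 0, and for $t$ it is $\rho-1\le2D$.

For (c) we check the new certificate. It decreases along old back edges, since $\psi$ is increasing. It increases by exactly 1 on the edges of the new segments, and on the old chain edges that leave a position $z_i$. It increases by less than 1 on all other old chain edges. So for $i<kh$, an old vertex at position $z_i+1$ has a tight leaving edge only if it is the head of switch $i$, and that edge begins segment $i$. The only tight edge leaving the end of segment $i$ is switch $i+1$. Thus the tight $st$-paths are exactly the scheduled ones.

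The old certificates remain valid by safety, and (S1) holds by hypothesis. Condition (S2) is preserved because shifts are even, and each segment has odd length, leaves an odd position and enters an even one. ∎

### 3.3. Oscillation

To prove that segments are safe we must control the certificates at nearby positions of different chains. For a function $\phi$ on the vertices and a set $\mathcal C$ of chains, define
$$\mathrm{osc}(\phi,\mathcal C,W)=\max\{\,|\phi(u)-\phi(v)| \;:\; u,v\text{ on chains of }\mathcal C,\ |\pi(u)-\pi(v)|\le W\}.$$
We omit $\mathcal C$ when it is the set of all chains. Since every position occurs, $\mathrm{osc}(\phi,jW)\le j\,\mathrm{osc}(\phi,W)$ for positive integers $j,W$.

**Lemma 3.3.** Consider one fold. Let $\phi$ be a function on the old vertices, interpolated linearly on the segments.

(a) If $\phi$ is the new certificate, then on the old chains $\mathrm{osc}(\phi,a+1)\le b+3$, and $\mathrm{osc}(\phi,W)\le W$ for all $W\ge0$.

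(b) Let $\mathcal C$ be a union of groups, and let $\mathcal C_c$ consist of new chain $c$ of each of these groups. If $a+1\le W\le2a-2$ then $\mathrm{osc}'(\phi,\mathcal C_c,W)\le\mathrm{osc}(\phi,\mathcal C,W)$.

(c) For all $W\ge0$, $\mathrm{osc}'(\phi,W)\le\mathrm{osc}(\phi,(W+5D)/\rho)$.

**Proof.** (a) All slopes of $\psi$ lie in $(0,1]$. Among $a+1$ consecutive unit intervals at most two have slope 1. The rest have slope at most $(b+1)/(a-1)$. So $\psi$ increases by at most $2+(b+1)$ over them.

(b) All chains of $\mathcal C_c$ have the same layout of pieces and segments. Let $u,v$ lie on these chains, at new positions $y\le y'\le y+W$. A piece between two segments has at least $2a-1>W$ edges. So the interval $[y,y']$ meets at most one segment of the layout. If it meets none, then $u$ and $v$ are old vertices whose old positions differ by $y'-y$, and we are done.

Suppose it meets segment $i$, and contains $\alpha$ edges before the segment and $\beta$ edges after it. Let $J$ be the smallest interval containing
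$$z_i+1,\qquad z_{i+1},\qquad z_{i+1}-\alpha,\qquad z_i+1+\beta.$$
Its length is $\max\{\gamma_i,\alpha,\beta,\alpha+\beta-\gamma_i\}\le W$. Both $\phi(u)$ and $\phi(v)$ are convex combinations of values of $\phi$ at vertices of $\mathcal C$ with old position in $J$. The inequality follows.

(c) A segment has length less than $D/2$. So any value $\phi(u)$ is a convex combination of values at old vertices whose new positions are within $D/2$ of $\pi'(u)$. It therefore suffices to compare old vertices whose new positions differ by at most $W+D$. By Lemma 3.2(b) their old positions differ by at most $(W+5D)/\rho$. ∎

## 4. The stage

This section shows how to fold indefinitely. There are two obstacles, corresponding to the two hypotheses of Lemma 3.2(c). A new segment may be a shortcut in an earlier phase. A switch becomes a back edge after it is used, and may be a shortcut in a later phase.

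Both obstacles disappear if each fold is applied to $k+1$ identical copies of the whole system. But then the number of chains is multiplied by $k$ in every fold, which is far too costly. Instead we group chains that agree only in their recent history. From time to time we perform a few folds with $k=1$. These are inefficient, but they stretch the chains enough that all earlier history can be ignored.

Fix integers $g\ge2$ and $w\ge1$. Let $q$ be the least integer with $(3/2)^q\ge1600g^2$, and let $R=gw+q$. Let $k_1,\ldots,k_R$ consist of $w$ repetitions of $g,g+1,\ldots,2g-1$, followed by $q$ ones. Put
$$N=\prod_{r=1}^R k_r,\qquad K=2^{w+q}.$$
Telescoping shows $KN=\prod_r(k_r+1)$.

Let $\Lambda\ge20gR$ be an even integer. A system with $N$ chains is *$\Lambda$-regular* if

(C1) $L\ge8g\Lambda^2$;

(C2) every certificate has $\mathrm{osc}(\phi,2\Lambda)\le\Lambda$;

(C3) every back edge joining two different chains has drop at least $32g\Lambda$.

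A *stage* applies the following three steps to a $\Lambda$-regular system. Write $b_r=\Lambda+6r$.

*Copy Step.* Take $K$ copies of the system, disjoint except for $s$ and $t$. Unite corresponding sets of the schedules, and use the same certificates in every copy. Give the $KN$ chains distinct *addresses* $(e_1,\ldots,e_R)$, $0\le e_r\le k_r$.

*Grow Step.* For $r=1,\ldots,gw$ execute $\mathit{Fold}(k_r,a_r,b_r)$, where $a_r=\Lambda+12R+12$.

*Stretch Step.* For $r=gw+1,\ldots,R$ execute $\mathit{Fold}(1,a_r,b_r)$, where $a_r=\Lambda+6R+4$. ∎

The addresses determine the groups. In fold $r$, a group consists of the chains whose addresses differ only in coordinate $r$. That coordinate is the role. New chain $c$ of the group gets the same address, with coordinate $r$ set to $c$. A *class* before fold $r$ is the set of all chains with given values in coordinates $1,\ldots,r-1$. A class is a union of groups. The stage ends with $N$ chains.

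The Copy Step gives a system, since any $st$-path lies in one copy. It preserves (C1)–(C3).

We record some inequalities. Since $\Lambda\ge40R$ we have $\Lambda\le b_r\le a_r-4$ and $a_r+1\le2\Lambda-2$. So (C1) implies $L\ge k_ra_r^2$, and every fold is defined. The sequence $a_r$ is nonincreasing, so
$$a_r+1\le a_j+1\le2a_r-2\qquad\text{for }j\le r.\tag{1}$$
In fold $r$,
$$\frac D\tau\ge\frac{a_r+b_r}{a_r+1}\ge2-\frac{12R+8}{\Lambda}\ge2-\frac1g .$$
Hence
$$D\le4\Lambda,\qquad \rho\ge1+\frac{2-1/g}{k_r}\ge1+\frac1{2g},\qquad \rho\ge\frac52\ \text{ in the Stretch Step.}\tag{2}$$

The next two lemmas verify the hypotheses of Lemma 3.2(c).

**Lemma 4.1.** After every fold of the stage all back edges have positive drop. At the end of the stage a back edge joining two different chains has drop at least $2\Lambda(3/2)^q$.

**Proof.** Put $Z=2\Lambda+12R+12$. In the Grow Step $D>Z$. In the Stretch Step $Z=2a_r+4\le2D$.

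We show that after $r$ folds every back edge has one of three types.

- *Internal:* its ends are on the same chain and its drop is positive.
- *Aligned:* the addresses of the chains containing its ends agree in coordinates $r+1,\ldots,R$, and its drop is at least $Z$.
- *Far:* its drop is at least $32g\Lambda$.

We also show that in the Stretch Step each edge keeps its type, and the drop of an aligned or far edge is multiplied by at least $3/2$ in each fold. The lemma follows, since $32g\Lambda\ge Z\ge2\Lambda$.

For $r=0$ use (C3). Now consider the next fold. The only new back edges are reversed switches. Regard each of these as an internal edge of drop 1 before the fold. Let a back edge have drop $\delta$ before the fold and $\delta'$ after it.

Suppose the edge is far. Lemma 3.2(b) and (2) give $\delta'\ge\rho\delta-16\Lambda$. By (2) this is at least $\delta$, and at least $3\delta/2$ in the Stretch Step.

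Suppose the edge is aligned. The chains containing its ends have the same role, so Lemma 3.2(a) gives $\delta'\ge\delta$. The later coordinates do not change, so the edge remains aligned. In the Stretch Step, any $Z$ consecutive positions in $[0,L]$ include the tail of a switch of each role. So at least $\lfloor\delta/Z\rfloor\ge\delta/(2Z)$ switches of the common role lie between the positions of the two ends. Each adds $2D\ge Z$ to the drop. Thus $\delta'\ge3\delta/2$.

Suppose the edge is internal. Again $\delta'\ge\delta$. It remains internal if its ends are in one piece. It also remains internal in the Stretch Step, where a group yields only one new chain. Otherwise we are in the Grow Step and $\delta'\ge\delta+D>Z$. The ends lie on new chains of one group, so the edge becomes aligned. ∎

**Lemma 4.2.** Every segment attached in the stage is safe.

**Proof.** Let $\phi_j$ be the certificate created in fold $j$. We claim that before fold $r$ every class $\mathcal C$ satisfies
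$$\mathrm{osc}(\phi,\mathcal C,a_1+1)\le\Lambda\quad\text{for each certificate }\phi\text{ older than the stage},$$
$$\mathrm{osc}(\phi_j,\mathcal C,a_j+1)\le b_j+3\quad\text{for each }j<r.$$
The first inequality holds initially by (C2). The second holds on the chains entering fold $j$, by Lemma 3.3(a). Every class after a fold has the form $\mathcal C_c$ for a class $\mathcal C$ before it. So both inequalities are preserved, by Lemma 3.3(b) and (1).

The ends of a segment of fold $r$ lie in one class. Their positions differ by at most $a_r+1$. By the claim and (1), any earlier certificate differs on them by at most $b_r-3$. The segment has length at least $b_r-1$. ∎

Thus every fold produces a system. Define
$$Q=\Big(4-\frac2{g+1}\Big)^{1-1/(2g)} .$$

**Lemma 4.3.** A stage turns a $\Lambda$-regular system of length $L$ into a $40g\Lambda$-regular system of length at least $Q^wL$.

**Proof.** By concavity $1+(2-1/g)/k\ge(1+2/k)^{1-1/(2g)}$. Also
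$$\prod_{k=g}^{2g-1}\Big(1+\frac2k\Big)=\frac{2g(2g+1)}{g(g+1)}=4-\frac2{g+1}.$$
So by (2) the Grow Step multiplies the length by at least $Q^w$.

Let $\Lambda^*=40g\Lambda$. The Stretch Step multiplies the length by at least $(5/2)^q\ge1600g^2$. This gives (C1) for $\Lambda^*$. Lemma 4.1 gives (C3), since $3200g^2\Lambda\ge32g\Lambda^*$.

For (C2) we first show that every certificate satisfies $\mathrm{osc}(\phi,\Lambda^*)\le\Lambda^*$ throughout the stage. At the start of the stage $\mathrm{osc}(\phi,\Lambda^*)\le20g\,\mathrm{osc}(\phi,2\Lambda)\le\Lambda^*$. A new certificate satisfies the inequality on the chains entering its fold, by Lemma 3.3(a). Each fold preserves the inequality by Lemma 3.3(c), because
$$\frac{\Lambda^*+5D}{\rho}\le\frac{\Lambda^*+20\Lambda}{1+1/(2g)}=\Lambda^* .$$
In the last fold $\rho\ge5/2$, so $(2\Lambda^*+5D)/\rho\le\Lambda^*$. Lemma 3.3(c) then shows that $\mathrm{osc}(\phi,2\Lambda^*)\le\Lambda^*$ at the end of the stage. ∎

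## 5. Lower bounds

This section repeats the stage to prove the main theorem. Then it translates the theorem to matching.

**Theorem 5.1.** Fix $\epsilon>0$. There are networks with arbitrarily large $n$ and at most $2n$ edges, of each of the following kinds. The implied constants depend only on $\epsilon$.

(a) $\mu=O(n^{1/2+\epsilon})$. Every execution uses an augmenting path of length $\Omega(n)$ and returns a flow of size at least $3n/8$.

(b) $\mu=O(n^{3/4+\epsilon})$. Every execution has $\Omega(\sqrt n)$ phases.

**Proof.** $Q$ tends to 4 as $g$ increases. Choose $g$ so that $Q^{1/2+\epsilon}>2$. This fixes $q$. Then choose $w$ so that $Q^{w(1/2+\epsilon)}\ge2^{w+q}=K$.

Let $\Lambda_0=20gR$ and $L_0=8g\Lambda_0^2$. Start with $N$ internally disjoint $st$-paths of $L_0+1$ edges and the empty schedule. This is a $\Lambda_0$-regular system. Apply $j$ stages. By Lemma 4.3 the result is a $\Lambda$-regular system, for some $\Lambda$, of length $L\ge Q^{wj}$.

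No segment is incident to $s$ or $t$. So the $K^jN$ copies of the initial paths saturate all edges at $s$ and $t$. They form a maximum flow of size
$$K^jN(L_0+1)=O(L^{1/2+\epsilon}).\tag{3}$$

Let $\ell$ be odd, with $3L/4<\ell<L-1$. Form the network $G_\ell$ by attaching to each chain a segment of length $\ell$, from position 1 to position $L$. The flow in (3) is still maximum. The segments are safe, since by (C2) a certificate differs on their ends by at most
$$\Lambda\Big\lceil\frac{L-1}{2\Lambda}\Big\rceil\le\frac L2+\Lambda\le\frac{3L}4 .$$

Each of these segments forms an $st$-path with the first and last edges of its chain. Append these $N$ paths to the schedule. Their certificate is $\psi(\pi(v))$, interpolated on the segments, where $\psi$ has slope 1 on $[0,1]$ and $[L,L+1]$ and slope $\ell/(L-1)$ on $[1,L]$. After these augmentations no residual edge leaves $s$. By Lemma 3.1 every execution on $G_\ell$ follows the schedule, and ends with these $N$ paths of length $\ell+2$.

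For (a) take any $G_\ell$. It has $n=NL+2+N(\ell-1)$ vertices, so $L\le n\le2NL$. The final flow contains the last $N$ segments, so its size is at least $N\ell\ge3n/8$. Since $N$ is a constant, $\ell=\Omega(n)$. The bound on $\mu$ is (3).

For (b) take the union of the networks $G_\ell$ over all $\Theta(L)$ values of $\ell$, disjoint except for $s$ and $t$. Then $n=\Theta(L^2)$ and $\mu=O(L^{3/2+\epsilon})$. An execution on the union restricts to an execution on each $G_\ell$. So it has a phase of length $\ell+2$ for every $\ell$.

Finally each network is built from initial paths and segments. Each of these has at most twice as many edges as interior vertices. So there are at most $2n$ edges. ∎

Since $\epsilon$ is arbitrary, the exponents in Theorem 2.1 cannot be lowered. For every $\epsilon>0$ the number of phases can be $\Omega(\mu^{2/3-\epsilon})$. The longest path and the size of the flow can be $\Omega(\mu^{2-\epsilon})$. The size of the flow can be $\Omega(\mu n^{1/2-\epsilon})$.

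**Corollary 5.1.** Fix $\epsilon>0$. There are bipartite graphs with arbitrarily many vertices $n$, each with a matching $M$ and a perfect matching $M^*$, of each of the following kinds.

(a) $|M\oplus M^*|=O(n^{1/2+\epsilon})$. The Hopcroft-Karp algorithm started from $M$ always returns a matching that differs from $M$ in at least $3n/8$ edges.

(b) $|M\oplus M^*|=O(n^{3/4+\epsilon})$. The algorithm started from $M$ always uses $\Omega(\sqrt n)$ phases.

**Proof.** Call a vertex odd or even according to its position. The last segments have odd length and go from an odd vertex to an even one. So the coloring extends to their interior vertices, and (S2) holds for the networks of Theorem 5.1.

Delete $s$ and $t$, let $M$ consist of the edges directed from an even vertex to an odd one, and ignore directions. By (S2) the graph is bipartite and $M$ is a matching. Its free vertices are exactly the neighbors of $s$ and $t$. Thus the network is the usual residual network of $M$. A flow corresponds to a matching that differs from $M$ on the flow edges not incident to $s$ or $t$. Shortest augmenting paths correspond too. The flow in (3) gives $M^*$. The rest follows from the proof of Theorem 5.1. ∎

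## 6. Biased search

This section removes the growth from a scale of Gabow's algorithm. We add a bonus for agreeing with the initial flow. The bonus outweighs the error allowed by 1-optimality, the relaxation of [GaT89] on which the algorithm is based. Raghvendra uses a related asymmetry between added and removed edges in online metric matching [R].

We adopt the notation of [Ga93]. The problem is a 0-1 submodular flow on $G=(V,E)$ with integral profits $d$, and $dx(E)$ is the profit of a flow $x$. The graph $SFG$ adds vertices $s,t$ and artificial edges $vs$, $tv$. For a flow on $SFG$, $S$ and $T$ are the multisets of vertices whose edges to $s$ and from $t$ carry flow. We consider only flows with $|S|=|T|$.

A feasible flow $x$ with potential $p$ is *1-optimum* if $d(uv)\le p(v)-p(u)+1$ for each residual edge $uv$ of $G$, and $p(u)\le p(v)$ for each jumping edge $uv$. Here a reversed edge has the negated profit, and $uv$ is a *jumping edge* if every tight constraint set containing $u$ contains $v$. An edge is *satisfied* if its inequality holds without the term $+1$.

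A scale starts with a feasible flow $x_-$ on $G$. It constructs a 1-optimum flow $x_0$ on $SFG$, with integral potential $p_0$, multisets $S_0,T_0$, and every edge satisfied. Its Void Step must then return a 1-optimum flow on $G$. In the algorithm with compression the following hold, where $\mu$ bounds the size of a witness graph and $c$ is a constant.

(F1) $|S_0|\le\mu$, the flows $x_0$ and $x_-$ differ on at most $\mu$ edges of $E$, and $dx_0(E)\ge dx_-(E)+p_0(S_0)-p_0(T_0)$ [Ga93, Section 2 and proof of Lemma 3.3].

(F2) Every feasible flow $x$ on $SFG$ has $dx(E)-p_0(S)+p_0(T)\le dx_-(E)+c\mu$ [Ga93, inequality (4b), whose proof uses only feasibility of $x$].

We also use two facts that hold for any integral profit function $\hat d$. Negative profits do no harm. Reversing an edge and complementing its flow negates its profit, and changes neither the residual graph nor the jumping edges.

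(F3) If $x,p$ is 1-optimum on $SFG$ for $\hat d$, and $x$ differs from $x_-$ on $\nu$ edges of $E$, then $\hat dx_-(E)\le\hat dx(E)-p(S)+p(T)+\nu$ [Ga93, Lemma 3.1 and proof of (4a)].

(F4) The Voiding Procedure, called with a 1-optimum flow that has integral potentials and every edge satisfied, keeps the flow 1-optimum and the potentials integral until $S$ is empty. Potentials of vertices in $T$ do not change. Let $\Delta$ be the least increase in potential of a vertex in $S$. Each search increases $\Delta$ and decreases $|S|$, and finds all its paths at one value of $\Delta$. An augmenting path goes from a vertex of $S$ whose increase is $\Delta$ to a vertex of $T$. Its edges meet the 1-optimality conditions with equality, and no two consecutive edges are jumping edges [Ga93, Sections 2, 3 and 5].

We replace the Void Step by the following.

*Biased Void Step.* For $e\in E$ set $\hat d(e)=3d(e)+2$ if $x_0(e)=1$, and $\hat d(e)=3d(e)-2$ if $x_0(e)=0$. Call the Voiding Procedure with profits $\hat d$, flow $x_0$ and potential $3p_0$. If it returns $x,p$, then return $x,\lfloor p/3\rfloor$. ∎

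**Theorem 6.1.** Assume (F1) and (F2), with $\mu\ge2$. The Biased Void Step returns a flow on $G$ that is 1-optimum for $d$. It uses $O(\sqrt\mu)$ searches, and its augmenting paths have total length $O(\mu\log\mu)$. Every intermediate flow differs from $x_0$ on $O(\mu)$ edges.

**Proof.** Each residual edge of $x_0$ has $\hat d=3d-2$. So it is satisfied for $3p_0$, and the call is valid. At the end every residual edge has $3d(uv)-2\le\hat d(uv)\le p(v)-p(u)+1$. Thus $p(u)/3+d(uv)-1\le p(v)/3$. Taking floors preserves this inequality and those for jumping edges. So the result is 1-optimum for $d$.

Let $x,p$ be the flow at any time in the call. Let $A$ and $B$ be the sets of edges of $E$ on which $x$ and $x_-$, respectively, differ from $x_0$. By the definition of $\hat d$,
$$\hat dx(E)-\hat dx_-(E)=3\big(dx(E)-dx_-(E)\big)-2|A|+2|B|.$$
By (F4), $p(S)\ge3p_0(S)+|S|\Delta$ and $p(T)=3p_0(T)$. (Take $|S|\Delta=0$ when $S$ is empty.) Substituting in (F3), with $\nu\le|A|+|B|$, gives
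$$|S|\Delta\le3\big(dx(E)-dx_-(E)-p_0(S)+p_0(T)\big)-|A|+3|B|.$$
Now (F1) and (F2) imply
$$|S|\Delta+|A|\le3(c+1)\mu.\tag{4}$$
This bounds $|A|$. It also shows that once $\Delta\ge\sqrt\mu$ we have $|S|=O(\sqrt\mu)$. So by (F4) there are $O(\sqrt\mu)$ searches.

Let the $i$th augmenting path be found when $\Delta=\Delta_i$. By (4), $\Delta_i\le3(c+1)\mu/(|S_0|+1-i)$. Hence $\sum_i\Delta_i=O(\mu\log\mu)$.

If the $i$th path goes from $u\in S$ to $v\in T$, the sum of $\hat d(e)-1$ over its residual edges is $3p_0(v)-3p_0(u)-\Delta_i$. Let $\kappa$ count the residual edges of $G$ in all the paths, and let $x$ be the final flow. Summing over the paths,
$$\kappa=3\big(dx(E)-dx_0(E)+p_0(S_0)-p_0(T_0)\big)-2|A|+\sum_i\Delta_i .$$
By (F1) and (F2) the first term is at most $3c\mu$. So $\kappa=O(\mu\log\mu)$. Jumping edges are never consecutive, so the total length is $O(\kappa+\mu)$. ∎

We close by comparing the two searches on the networks of Theorem 5.1. Let $G$ be the network without $s$ and $t$. Let the constraints be flow conservation, with unit supplies at the neighbors of $s$ and unit demands at the neighbors of $t$. Every set is then tight, so no jumping edge joins distinct vertices. Take $d=0$, $p_0=0$ and $x_0=0$ on $E$, and let $x_-$ come from a maximum flow of size $\mu$. Then (F1) and (F2) hold with $c=0$.

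Without the bias, 1-optimality says that $p$ decreases by at most 1 along a residual edge. So every path from $S$ to $T$ has at least $\Delta$ edges, and an augmenting path has exactly $\Delta$. The Voiding Procedure therefore performs an execution, and needs at least one search for each phase. By Theorem 5.1(b), for every $\epsilon>0$ it can need $\Omega(\mu^{2/3-\epsilon})$ searches. With the bias it needs $O(\sqrt\mu)$.
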